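\documentclass[conference,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Llin}{L^*_{\mathrm{lin}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\allowdisplaybreaks

\begin{document}

\title{Storage, Computation, Memory, and Communication:\\
A Four-Way Tradeoff in Distributed Computing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the storage-computation-communication tradeoff of Yan, Yang, and Wigger, a node retains every intermediate value that it computes. We ask how much of this data is needed. For $K\geq3$ nodes and independent uniform intermediate values, let $m\geq1$ be the total size of what the nodes keep after the map phase, relative to one copy of all intermediate values. For arbitrary schemes, we find the least $m$ that preserves the optimal communication load. It is always below $3/2$, whereas the required computation load $c$ can be about $K/4$. For linear schemes, we find the entire four-way tradeoff. For arbitrary schemes, we show that coding lowers the communication load by at most $\sqrt{(c-1)(m-1)}$, and that the linear optimum can be improved by at most $m-1$. The last bound is asymptotically tight. If $K\geq4$, $c>1$, and the nodes cannot all store all files, then nonlinear schemes with vanishing error beat every linear scheme by $(1-o(1))(m-1)$ as $m\to1$.
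\end{abstract}

\section{Introduction}

A MapReduce system \cite{MapReduce} evaluates $K$ functions of $N$ files on $K$ nodes. Node $k$ is responsible for an output
\begin{equation}
h_k(v_{k,1},\ldots,v_{k,N}),\qquad v_{k,n}=f_{k,n}(w_n),\label{eq:task}
\end{equation}
where the \emph{intermediate value} (IVA) $v_{k,n}$ depends on file $w_n$ alone. The nodes compute IVAs from their stored files in the \emph{map phase}, broadcast signals in the \emph{shuffle phase}, and evaluate \eqref{eq:task} in the \emph{reduce phase}.

Li \emph{et al.} \cite{Li} showed that storing each file at $r$ nodes lets coded multicasts replace $r$ transmissions by one, and that this is optimal. Ezzeldin \emph{et al.} \cite{Ezzeldin} counted the IVAs that such a scheme actually has to compute. Yan, Yang, and Wigger treated this count as a separate \emph{computation load} $c$. They proposed the D3C scheme \cite{D3C} and proved a matching converse \cite{YYW}, which gives the optimal communication load $L^*(r,c)$. The tradeoff was later extended to star networks \cite{Star}.

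In these works $c$ plays two roles. It counts evaluations of map functions, and it is also the volume of intermediate data held between the map and reduce phases. The second role can be separated from the first. A node that will only use the sum of several IVAs can add them up as they are produced and discard the summands. We therefore let each node keep an arbitrary function of its IVAs, and call the total size of these functions the \emph{memory load} $m$. The question is how far $m$ can be lowered from its value $m=c$ in \cite{YYW}, and at what cost in communication.

Keeping only sums already reduces the memory of D3C to at most $1+L^*(r,c)$. We prove that no scheme attains $L^*(r,c)$ with less memory than this modified D3C. Below that threshold, time sharing with uncoded transmission is in general not optimal. A sum multicast to $j$ receivers saves $j-1$ transmissions but costs just one extra symbol of memory, so a tight memory favors multicast groups that are \emph{larger} than the number of copies of an IVA. We construct such groups and prove that the resulting scheme is optimal among linear schemes for all parameters. We then bound the gain of nonlinear schemes by $m-1$, and show that for $K\geq4$ and $c>1$ this bound is approached as $m\to1$.

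To our knowledge this tradeoff has not been studied before. Earlier work compresses IVAs by using linearity of the reduce functions \cite{Compressed} or dependence among the IVAs \cite{Horii}, and we assume neither. Locally decodable index codes \cite{Local} limit a receiver's access to the broadcast, whereas we limit what it retains of its side information.

Several of our tools come from elsewhere. The linear scheme forms large groups by communication for omniscience, as in secret key agreement \cite{CN}. Once the shuffle signals are fixed, the IVAs form an exact-repair regenerating code in which each node is repaired from all the others. The optimal tradeoff of such codes was found in \cite{PK,Duursma} for linear codes and by Tian \cite{Tian} in general, and our square-root bound adapts Tian's argument. That argument does not give the exact linear tradeoff here, for which we use a polynomial method. The nonlinear scheme rests on Behrend's sphere construction \cite{Behrend}, which Chandra, Furst, and Lipton \cite{CFL} brought to multiparty communication. Linear codes are known to be insufficient for some specially designed networks \cite{DFZ}. Here the same happens in a fully symmetric problem with a free choice of placement.

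\emph{Notations:} We write $[n]$ for $\{1,\ldots,n\}$. For a tuple $(V_1,\ldots,V_K)$, the whole tuple is $V$, the part $(V_{k+1},\ldots,V_K)$ is $V_{>k}$, and $V_{<k}$ and $V_{\geq k}$ are defined likewise. Logarithms are binary.

\section{System Model}\label{sec:model}

There are $K\geq3$ nodes and $N$ files. The $NK$ IVAs are independent and uniform on $\mathbb{F}_2^T$, as the converse proofs of \cite{Li,YYW} also require. The length $T\geq1$ is fixed. Node $k$ must recover $\mathcal{V}_k\triangleq(v_{k,1},\ldots,v_{k,N})$. A scheme consists of the following three phases.

1) \textbf{Map Phase:} Node $k$ stores a set $\mathcal{M}_k$ of files and computes a set $\mathcal{C}_k$ of IVAs of these files. Both sets are fixed in advance. It then keeps only a string
\[
Y_k=\chi_k(\mathcal{C}_k)\in\mathbb{F}_2^{m_k}.
\]
As in \cite{YYW}, the files are not read again.

2) \textbf{Shuffle Phase:} Node $k$ broadcasts $X_k=\varphi_k(Y_k)\in\mathbb{F}_2^{l_k}$ over a noiseless shared link.

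3) \textbf{Reduce Phase:} Node $k$ estimates $\mathcal{V}_k$ from $X=(X_1,\ldots,X_K)$ and $Y_k$. An error occurs if some estimate is wrong.

\begin{definition}[Loads]
The storage space, computation load, memory load, and communication load of a scheme are, respectively,
\[
\frac{\sum_k|\mathcal{M}_k|}{N},\qquad
\frac{\sum_k|\mathcal{C}_k|}{NK},\qquad
\frac{\sum_k m_k}{NKT},\qquad
\frac{\sum_k l_k}{NKT}.
\]
\end{definition}

The model of \cite{YYW} is the case $Y_k=\mathcal{C}_k$. The memory load counts what the map phase leaves behind. It does not count received signals.

\begin{definition}\label{def:ach}
A tuple $(r,c,m,L)$ is \emph{achievable} if, for every $\epsilon>0$ and all large $N$, some scheme has loads at most $r+\epsilon$, $c+\epsilon$, $m+\epsilon$, $L+\epsilon$ and error probability at most $\epsilon$. The least achievable $L$ is denoted by $L^*(r,c,m)$. A scheme is \emph{linear} if all $\chi_k$ and $\varphi_k$ are $\mathbb{F}_2$-linear. The least $L$ achievable by linear schemes is denoted by $\Llin(r,c,m)$.
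\end{definition}

In a linear scheme, $\mathcal{V}_k$ given $(X,Y_k)$ is uniform on a coset of a fixed subspace. Hence a linear scheme with error probability below $1/2$ can be decoded without error.

As in \cite{YYW}, we take $1\leq c\leq r<K$. We also take $m\geq1$, since $Y_1,\ldots,Y_K$ must jointly describe all IVAs.

\section{Main Results}\label{sec:result}

Let $c^*(r)$ be the piecewise linear function on $[1,K]$ that equals $1+(r-1)(1-r/K)$ at the integers. Define
\begin{equation}
\alpha\triangleq1-\frac rK,\qquad
\tau\triangleq\min\{c,c^*(r)\}-1,\qquad
\delta\triangleq m-1,\qquad
g\triangleq1+\frac{\tau}{\alpha}.\label{eq:par}
\end{equation}
Here $\alpha$ is the load of uncoded shuffling, $\tau$ is the useful excess computation, and $\delta$ is the excess memory. We call $\alpha-L$ the \emph{saving} of a scheme. One has $1\leq g\leq K-1$. Let $(\alpha_j)_{j\geq1}$ be the unique nonnegative sequence supported on $\{\lfloor g\rfloor,\lfloor g\rfloor+1\}$ with
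\begin{equation}
\sum_j\alpha_j=\alpha,\qquad \sum_j(j-1)\alpha_j=\tau.\label{eq:alphaj}
\end{equation}
In this notation, \cite[Theorem~1]{YYW} states that the optimal load without a memory constraint is
\[
L^*(r,c)=\sum_j\frac{\alpha_j}{j}.
\]
Finally, define
\begin{equation}
m^*(r,c)\triangleq1+\sum_{j\geq2}\frac{\alpha_j}{j}
=1+\min\{L^*(r,c),\,\alpha-L^*(r,c)\}.\label{eq:mstar}
\end{equation}
The minimum is attained by its first term if $g\geq2$, and by its second term if $g\leq2$.

\begin{theorem}[Linear schemes]\label{thm:lin}
For $1\leq c\leq r<K$ and $m\geq1$,
\begin{equation}
\Llin(r,c,m)=\max\left\{L^*(r,c),\ \ \alpha-(K-2)\delta,\ \
\alpha-\min_{j\in[K-2]}\frac{\tau+j(j-1)\delta}{2j}\right\}.\label{eq:lin}
\end{equation}
\end{theorem}

\begin{theorem}[Arbitrary schemes]\label{thm:gen}
For $1\leq c\leq r<K$ and $m\geq1$, the equality $L^*(r,c,m)=L^*(r,c)$ holds if and only if $m\geq m^*(r,c)$. Moreover,
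\begin{equation}
L^*(r,c,m)\geq\max\left\{L^*(r,c),\ \ \alpha-(K-1)\delta,\ \ \alpha-\sqrt{\tau\delta}\right\},\label{eq:gen}
\end{equation}
and consequently
\begin{equation}
0\leq \Llin(r,c,m)-L^*(r,c,m)\leq m-1.\label{eq:gap}
\end{equation}
\end{theorem}

\begin{theorem}[Nonlinear gain]\label{thm:non}
For $K\geq4$ and $1<c\leq r<K$,
\[
\lim_{m\downarrow1}\frac{\alpha-L^*(r,c,m)}{m-1}=K-1,
\qquad\text{whereas}\qquad
\lim_{m\downarrow1}\frac{\alpha-\Llin(r,c,m)}{m-1}=K-2.
\]
\end{theorem}

\begin{IEEEproof}
The schemes are given in Section~\ref{sec:ach} and the converses in Section~\ref{sec:conv}. The second limit in Theorem~\ref{thm:non} follows from \eqref{eq:lin}, because $\tau>0$ and $L^*(r,c)<\alpha$ under its hypotheses.
\end{IEEEproof}

For fixed $(r,c)$, the results describe three ranges of memory.
\begin{enumerate}
\item For $m\geq m^*(r,c)$, the surface of \cite{YYW} is attained. The threshold is always below $3/2$, although $c^*(r)$ is about $K/4$ at $r=K/2$.
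\item Below the threshold, the linear tradeoff has the corner points
\begin{equation}
P_j:\quad(\delta,\ \alpha-L)=\left(\frac{\tau}{j(j-1)},\ \frac{\tau}{j}\right),
\qquad \max\{2,\lceil g\rceil\}\leq j\leq K-1.\label{eq:corners}
\end{equation}
Between these points the optimal saving of arbitrary schemes lies in $[\sqrt{\tau\delta}-\delta/2,\ \sqrt{\tau\delta}]$, by \eqref{eq:gen} and \eqref{eq:amgm} below. Up to $\delta/2$, it is the geometric mean of the excess computation and the excess memory.
\item For $m$ close to $1$, the number of nodes limits the saving. Under the hypotheses of Theorem~\ref{thm:non}, linear schemes are then strictly suboptimal, and the upper bound in \eqref{eq:gap} is asymptotically tight.
\end{enumerate}

\begin{remark}
Let $K=20$, $r=5$, and $c=c^*(5)=4$. The D3C scheme has $L=0.15$ and $m=4$. The same $L$ is achievable with $m=1.15$ and with no smaller $m$. At $m=31/30$, the point $P_{10}$ has saving $0.3$, and no scheme can save more than $\sqrt{0.1}<0.317$. Time sharing between $m=1$ and $m=1.15$ would save only $2/15$.
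\end{remark}

\section{Achievability}\label{sec:ach}

Call $v_{k,n}$ \emph{local} if $w_n\in\mathcal{M}_k$, and \emph{remote} otherwise. With storage space $r$, a fraction $\alpha$ of the IVAs is remote. The \emph{multiplicity} of a remote IVA is the number of nodes that compute it. In both schemes below, each local IVA is computed and kept by the node that needs it and by no other node.

\subsection{The Linear Scheme}

\emph{Placement.} We use the placement of D3C \cite{D3C}. For integers $1\leq\gamma\leq\rho\leq K$, the files are divided evenly among the pairs $\cT\subseteq\cS\subseteq[K]$ with $|\cT|=\gamma$ and $|\cS|=\rho$. A file is stored by the nodes in $\cS$, and its remote IVAs are computed by the nodes in $\cT$.

Mix $\rho\in\{\lfloor r\rfloor,\lceil r\rceil\}$ so that the storage space is $r$. The choice $\gamma=\rho$ gives computation load $c^*(r)$, and hence mean multiplicity $1+(c^*(r)-1)/\alpha\geq g$. By lowering the largest multiplicities first, we reach a mixture in which a fraction $\alpha_\gamma$ of all IVAs is remote with multiplicity $\gamma$. Its computation load is $1+\tau\leq c$.

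We group IVAs that are needed by the same node and computed by the same nodes into symbols of a field $\mathbb{F}$ of characteristic two with at least $K$ elements. All rounding losses vanish as $N\to\infty$.

\emph{One block.} Fix a multiplicity $\gamma$ and a group size $j$ with $\max\{2,\gamma\}\leq j\leq K-1$. Choose a sender $s$ and a set $\cJ$ of $j$ other nodes. For each $k\in\cJ$, arrange $\cJ\setminus\{k\}$ on a cycle, and take a vector $a_k\in\mathbb{F}^{j-1}$ of symbols needed by node $k$. Its $p$th entry is a symbol computed by $s$ and by the $\gamma-1$ consecutive nodes that start at position $p$ of the cycle. Thus every $i\in\cJ\setminus\{k\}$ computes a subvector $a_{k,i}$ of length $\gamma-1$.

Take an invertible Vandermonde matrix of order $j-1$, with rows indexed by increasing powers. Let $A$ consist of its first $j-\gamma$ rows and $B$ of the remaining $\gamma-1$ rows. Node $s$ keeps and broadcasts
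\[
Aa_k\quad(k\in\cJ)\qquad\text{and}\qquad\sum_{k\in\cJ}Ba_k.
\]
Any $j-\gamma$ columns of $A$ are independent, so $Aa_k$ and $a_{k,i}$ determine $a_k$. Hence there are fixed matrices $Q_{k,i}$ and $Q'_{k,i}$ with
\[
Ba_k=Q_{k,i}\,a_{k,i}+Q'_{k,i}\,Aa_k .
\]
In the map phase, node $i\in\cJ$ keeps only the $\gamma-1$ symbols $\sum_{k\in\cJ\setminus\{i\}}Q_{k,i}a_{k,i}$. After the shuffle it can form $\sum_{k\in\cJ\setminus\{i\}}Ba_k$, and therefore $Ba_i$. Together with $Aa_i$, this gives $a_i$.

The block delivers $j(j-1)$ symbols. It transmits $j(j-\gamma)+\gamma-1=j(j-1)-(j-1)(\gamma-1)$ symbols. The receivers keep another $j(\gamma-1)$ symbols, so the total memory is $j(j-1)+\gamma-1$. Per delivered symbol, we have
\begin{equation}
\text{saving}=\frac{\gamma-1}{j},\qquad
\text{excess memory}=\frac{\gamma-1}{j(j-1)}.\label{eq:block}
\end{equation}
Use all choices of $s$, $\cJ$, and the cycles equally often. By symmetry, every pair consisting of a node and a set of $\gamma$ other nodes is then served equally often, which matches the placement.

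\emph{The resulting curve.} Using one group size $j$ for all remote IVAs gives the point $P_j$, by \eqref{eq:alphaj} and \eqref{eq:block}. Using group size $\max\{2,\gamma\}$ for multiplicity $\gamma$ gives a point $P^*$ with $L=L^*(r,c)$ and $m=m^*(r,c)$. Uncoded delivery gives the origin $(\delta,\alpha-L)=(0,0)$.

Consider the path that runs from the origin through $P_{K-1},\ldots,P_{\max\{2,\lceil g\rceil\}}$ to $P^*$, and then continues with constant $L$. It covers all $\delta\geq0$, and time sharing achieves each of its points. Its first segment lies on $L=\alpha-(K-2)\delta$, and its final ray lies on $L=L^*(r,c)$. By \eqref{eq:block}, any scheme that uses only the group sizes $j$ and $j+1$ satisfies
\[
2j(\alpha-L)=\tau+j(j-1)\delta .
\]
This covers the segment $P_{j+1}P_j$. With $j=\lfloor g\rfloor$ it also covers the segment that ends at $P^*$, which is a single point unless $g>2$ is not an integer. Every point of the path therefore has $L$ at most the right-hand side of \eqref{eq:lin}. This proves achievability in Theorem~\ref{thm:lin} and the ``if'' part of Theorem~\ref{thm:gen}.

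\subsection{The Nonlinear Scheme}

In a linear block the sender is not a receiver, so a group has at most $K-1$ members. We now create groups that contain all $K$ nodes. Let $K\geq4$ and $1<c\leq r<K$, and fix $\eta\in(0,1)$.

\emph{A Behrend-type set.} Let $q$ be a large power of two. Put $\Sigma=\{-q/2,\ldots,q/2-1\}^q\subset\mathbb{Z}^q$ and $\lambda=\log|\Sigma|=q\log q$. At least $(q/(2K))^{(K-1)q}$ tuples $a=(a_1,\ldots,a_K)\in\Sigma^K$ satisfy $\sum_ka_k=0$, since the entries of $a_1,\ldots,a_{K-1}$ may be chosen freely in $\{0,\ldots,\lfloor q/(2K)\rfloor\}$. These tuples have at most $q^{3K^2}$ different Gram matrices $(\langle a_k,a_l\rangle)_{k,l}$. Let $\Gamma$ be the most frequent one, and let $\cG$ be the set of all tuples in $\Sigma^K$ with Gram matrix $\Gamma$. For large $q$,
\begin{equation}
\log|\cG|\geq(K-1)q\log\frac{q}{2K}-3K^2\log q\geq(K-1-\eta)\lambda.\label{eq:behrend}
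\end{equation}
The entries of a Gram matrix add up to $\|\sum_ka_k\|^2$. Hence $\sum_ka_k=0$ for every $a\in\cG$.

\emph{Placement.} Declare a fraction $\theta$ of the files special. Each special file is stored at all nodes but one, and each node is left out equally often. All $K-1$ nodes that store a special file compute its single remote IVA. The other files use multiplicity one and uncoded delivery, with their storage chosen so that the total storage space is $r$. This is possible for all small $\theta$, because $1<r<K$. The computation load $1+\theta(K-2)/K$ is also at most $c$ for small $\theta$.

\emph{Coding.} Cut the remote IVAs of the special files into letters of $\lambda$ bits, read as elements of $\Sigma$. This gives $\theta NT/(K\lambda)$ independent uniform tuples $a\in\Sigma^K$. In each tuple, node $i$ needs $a_i$ and computes all other letters. For each tuple define
\[
S_i=\sum_{k\neq i}a_k,\qquad
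W_i=\begin{cases}
\ast&\text{if }\langle a_k,a_l\rangle=\Gamma_{k,l}\text{ for all }k,l\neq i,\\
(a_k)_{k\neq i}&\text{otherwise.}
\end{cases}
\]
If $a\in\cG$, then every $W_i$ equals $\ast$. If $a\notin\cG$, some entry $(k,l)$ of its Gram matrix differs from $\Gamma_{k,l}$. All nodes outside $\{k,l\}$ notice this. There are at least $K-2\geq2$ of them, so $W$ determines $a$. In both cases $W$ determines $\sum_ka_k$. Put $\pi=|\cG|/|\Sigma|^K>0$. Since $S_i=-a_i$ on $\cG$,
\begin{equation}
H(W)=K\lambda-\pi\log|\cG|,\qquad H(S_i|W)\leq\pi\lambda.\label{eq:HW}
\end{equation}

Node $i$ keeps two bin indices. The first describes its sequence of values $W_i$, at a rate just above $H(W_i|W_{<i})$. The second describes its sequence of values $S_i$, at a rate just above $H(S_i|W)$. Only the first index is broadcast. By the Slepian--Wolf theorem \cite{SW}, an i.i.d.\ sequence can be recovered with vanishing error probability from jointly i.i.d.\ side information and a bin index whose rate exceeds the conditional entropy. Thus node $i$ decodes the sequences $W_1,\ldots,W_K$ in turn, then $S_i$, and finally $a_i=\sum_ka_k-S_i$.

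Each tuple delivers $K\lambda$ bits. By \eqref{eq:behrend} and \eqref{eq:HW}, it saves at least $\pi\lambda(K-1-\eta)$ bits and uses at most $\pi\lambda(1+\eta)$ bits of excess memory. So the point
\[
(\delta,\ \alpha-L)=\frac{\theta\pi}{K^2}\,(1+\eta,\ K-1-\eta)
\]
is achievable for every small $\theta>0$. Since $\eta$ is arbitrary,
\begin{equation}
\liminf_{m\downarrow1}\frac{\alpha-L^*(r,c,m)}{m-1}\geq K-1.\label{eq:liminf}
\end{equation}

\section{Converse}\label{sec:conv}

Let $(r,c,m,L)$ be achievable, and take a sequence of schemes as in Definition~\ref{def:ach} with $\epsilon\to0$ and $N\to\infty$. By adding unused files to the sets $\mathcal{M}_k$, we may assume that the storage space tends to $r$. Every IVA is computed somewhere, since otherwise the error probability would be at least $1/2$.

All entropies and dimensions in this section are divided by $NKT$. We omit additive terms that vanish along the sequence for fixed $K$ and $j$. They come from $\epsilon$ and from Fano's inequality $H(\mathcal{V}_k|X,Y_k)=o(1)$, which is used a bounded number of times.

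Split $\mathcal{V}_k$ into its local part $O_k$ and its remote part $V_k$. For $i\neq k$, let $Z_{i,k}$ consist of the IVAs in $V_k$ that node $i$ computes, and put $Z_i=(Z_{i,k})_{k\neq i}$. Node $i$ computes no part of $V_i$. Let $b_j$ be the number of remote IVAs of multiplicity $j$, divided by $NK$. Define
\[
\beta\triangleq\sum_jjb_j=\sum_iH(Z_i),\qquad
\kappa\triangleq H(V|X,O),\qquad
\Delta\triangleq\sum_kH(V_k|X,O)-\kappa .
\]

\subsection{Auxiliary Lemmas}

The converse uses four lemmas. The first relates these quantities to the loads. The other three are proved in Sections~\ref{sec:poly}--\ref{sec:stab}.

\begin{lemma}\label{lem:count}
We have $\sum_jb_j=\alpha$ and $\beta\leq\alpha+\tau$. Moreover, $\alpha-\kappa=H(X|O)\leq L$ and $\Delta\leq\delta$.
\end{lemma}

\begin{IEEEproof}
A file stored at $\rho$ nodes has $K-\rho$ remote IVAs, which gives $\sum_jb_j=\alpha$. Since every IVA is computed at least once, $\beta-\alpha=\sum_j(j-1)b_j\leq c-1$. The remote IVAs of a file stored at $\rho$ nodes have multiplicity at most $\rho$, so this file contributes at most $(\rho-1)(1-\rho/K)/N$ to the same sum. Concavity of $c^*$ then gives $\beta-\alpha\leq c^*(r)-1$.

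Next, $V$ is independent of $O$, and $X$ is a function of $(V,O)$. Hence $\alpha=H(V|O)=H(X|O)+\kappa$, and clearly $H(X|O)\leq L$.

Finally, $X_k$ is a function of $Y_k$, and $\mathcal{V}_k$ can be decoded from $(X,Y_k)$. Therefore
\begin{align*}
m&\geq\sum_k\big(H(X_k)+H(Y_k|X_k)\big)
\geq H(X)+\sum_kH(O_k,V_k|X)\\
&\geq H(X)+H(O|X)+\sum_kH(V_k|X,O).
\end{align*}
Subtracting the identity $1=H(X)+H(O|X)+\kappa$ gives $\delta\geq\Delta$.
\end{IEEEproof}

\begin{lemma}\label{lem:poly}
For linear schemes, $\kappa\leq(K-2)\Delta$, and for every integer $j\geq1$,
\[
2j\kappa\leq\beta-\alpha+j(j-1)\Delta.
\]
\end{lemma}

\begin{lemma}\label{lem:copy}
For arbitrary schemes, $\kappa\leq(K-1)\Delta$, and for every integer $j\geq1$,
\[
(2j-1)\kappa\leq\beta-\alpha+j(j-1)\Delta.
\]
\end{lemma}

\begin{lemma}\label{lem:stab}
For arbitrary schemes, the quantity $e\triangleq H(X|O)-\sum_jb_j/j$ is nonnegative, and
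\[
\Delta\geq\sum_{j\geq2}\frac{b_j}{j}-2^KK!\,e.
\]
\end{lemma}

The inequality $e\geq0$ is \cite[Lemma~1]{YYW} applied to the remote IVAs. Lemma~\ref{lem:stab} adds a statement about schemes that nearly attain it.

\subsection{Proof of the Converses to Theorems \ref{thm:lin}--\ref{thm:non}}

Let $j_0=\lfloor g\rfloor$. For every integer $j\geq1$,
\[
\frac1j-\frac{2j_0+1-j}{j_0(j_0+1)}=\frac{(j-j_0)(j-j_0-1)}{j\,j_0(j_0+1)}\geq0,
\]
with equality exactly for $j\in\{j_0,j_0+1\}$. Pass to a subsequence along which $e$ and all $b_j$ converge. By Lemmas~\ref{lem:count} and~\ref{lem:stab}, the limits satisfy
\begin{equation}
L\geq e+\sum_j\frac{b_j}{j}
\geq\frac{(2j_0+1)\alpha-\beta}{j_0(j_0+1)}
\geq\frac{2j_0\alpha-\tau}{j_0(j_0+1)}=L^*(r,c).\label{eq:chain}
\end{equation}
This recovers the converse of \cite{YYW}. If $L=L^*(r,c)$, all inequalities in \eqref{eq:chain} are tight. Then $e=0$, the sequence $(b_j)$ is supported on $\{j_0,j_0+1\}$, and $\beta=\alpha+\tau$. Hence $b_j=\alpha_j$ for all $j$, and Lemmas~\ref{lem:count} and~\ref{lem:stab} give $m\geq m^*(r,c)$. This is the ``only if'' part of Theorem~\ref{thm:gen}.

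For linear schemes, Lemmas~\ref{lem:count} and~\ref{lem:poly} give $\alpha-L\leq(K-2)\delta$ and $2j(\alpha-L)\leq\tau+j(j-1)\delta$. Together with \eqref{eq:chain}, this completes the proof of Theorem~\ref{thm:lin}.

For arbitrary schemes, put $y=\alpha-L$. Lemmas~\ref{lem:count} and~\ref{lem:copy} give $y\leq(K-1)\delta$ and $(2j-1)y\leq\tau+j(j-1)\delta$ for all $j\geq1$. If $y>0$, then $\delta>0$, and we can choose $j$ with $(j-1)\delta\leq y\leq j\delta$. Expanding $(y-(j-1)\delta)(y-j\delta)\leq0$ yields
\[
y^2\leq\delta\big((2j-1)y-j(j-1)\delta\big)\leq\tau\delta .
\]
This proves \eqref{eq:gen}. Furthermore,
\begin{equation}
\frac{\tau+j(j-1)\delta}{2j}=\frac{\tau+j^2\delta}{2j}-\frac\delta2\geq\sqrt{\tau\delta}-\frac\delta2.\label{eq:amgm}
\end{equation}
So each term in \eqref{eq:lin} exceeds the corresponding term in \eqref{eq:gen} by at most $\delta$, which proves \eqref{eq:gap}. The first limit in Theorem~\ref{thm:non} follows from \eqref{eq:gen} and \eqref{eq:liminf}.

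\subsection{Proof of Lemma \ref{lem:poly}}\label{sec:poly}

In a linear scheme, the value of $O$ only shifts the signals by constants, so we set $O=0$. The remote IVAs form a vector $v=(v_1,\ldots,v_K)$ in a space $E=E_1\oplus\cdots\oplus E_K$ of dimension $\alpha$. We regard $Z_{i,k}$ as a linear map on $E_k$, and $Z_i$, $X_i$, and $X$ as linear maps on $E$. Encoding and decoding give
\begin{align}
Z_iv=0\ &\Longrightarrow\ X_iv=0,\label{eq:enc}\\
Z_iv=0\text{ and }Xv=0\ &\Longrightarrow\ v_i=0.\label{eq:dec}
\end{align}
Let $G=\ker X$, let $G_k$ be the projection of $G$ onto $E_k$, and put $\bar G=G_1\oplus\cdots\oplus G_K\supseteq G$. Then $\dim G=\kappa$ and $\dim\bar G=\kappa+\Delta$, so
\begin{equation}
\dim X(E)=\alpha-\kappa,\qquad\dim X(\bar G)=\Delta.\label{eq:dims}
\end{equation}

\emph{First inequality.} A vector in $G_k\subseteq E$ is annihilated by $Z_k$. By \eqref{eq:enc} and \eqref{eq:dec}, $X$ maps $G_k$ injectively into the subspace of $X(\bar G)$ on which the $k$th component vanishes. Thus $\dim G_k\leq\Delta-\dim X_k(\bar G)$. Since $\sum_k\dim X_k(\bar G)\geq\Delta$, summing over $k$ gives $\kappa+\Delta\leq(K-1)\Delta$.

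\emph{Second inequality.} Statements \eqref{eq:enc}--\eqref{eq:dims} concern ranks, so they remain true over an extension field. Choose one with distinct elements $t_1,\ldots,t_K$, and let $D:E\to E$ multiply $E_k$ by $t_k$. For $0\leq s\leq2j+1$, let $\cP_s$ be the space of polynomials $v(t)$ such that
\begin{enumerate}
\item[(i)] $\deg v\leq2j-s$, and the coefficients lie in $E$ if $s=0$ and in $\bar G$ if $s\geq1$;
\item[(ii)] $Z_iv(t_i)=0$ for all $i\in[K]$;
\item[(iii)] $X(t-D)^pv(t)$ is the zero polynomial for $p=1,\ldots,s$.
\end{enumerate}
Then $\cP_{2j+1}=\{0\}$. Condition (iii) is empty for $s=0$, so counting the constraints in (ii) gives
\begin{equation}
\dim\cP_0\geq(2j+1)\alpha-\beta.\label{eq:P0}
\end{equation}
We bound the image and the kernel of the map $v(t)\mapsto x(t)=Xv(t)$ on $\cP_s$.

For the image, expand $D^s=(t-(t-D))^s$. By (iii), $XD^sv(t)=t^sx(t)$, and hence $\deg x\leq2j-2s$. By (ii) and \eqref{eq:enc}, the components of $x$ satisfy $x_i(t_i)=0$ for all $i$. So the image contains no nonzero constant polynomial, and an element of the image is determined by its coefficients of positive degree. By \eqref{eq:dims}, the dimension of the image is at most $2j(\alpha-\kappa)$ for $s=0$, at most $(2j-2s)\Delta$ for $1\leq s<j$, and zero for $s\geq j$.

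For the kernel, let $s\leq2j$ and suppose that $Xv(t)$ is the zero polynomial. All coefficients of $v$ then lie in $G$. By (ii) and \eqref{eq:dec}, $v_k(t_k)=0$ for every $k$. Hence $v(t)=(t-D)v'(t)$, where $v'_k(t)=v_k(t)/(t-t_k)$ is a polynomial with coefficients in $G_k$. For $i\neq k$ we have $t_i\neq t_k$, so $Z_{i,k}v_k'(t_i)=0$. Also, $X(t-D)^pv'=X(t-D)^{p-1}v=0$ for $p=1,\ldots,s+1$. Thus $v\mapsto v'$ embeds the kernel into $\cP_{s+1}$.

Adding up over $s=0,\ldots,2j$, we obtain
\[
\dim\cP_0\leq2j(\alpha-\kappa)+\sum_{s=1}^{j-1}(2j-2s)\Delta=2j(\alpha-\kappa)+j(j-1)\Delta .
\]
Comparison with \eqref{eq:P0} proves the lemma.

\subsection{Proof of Lemma \ref{lem:copy}}\label{sec:copy}

In this subsection and the next, all entropies and distributions are conditioned on $O$, which we drop from the notation. Then $X_i$ is a function of $Z_i$, and $H(V_i|X,Z_i)=0$.

\emph{First inequality.} Given $X$, each $V_i$ is determined by the other $V_k$. Hence
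\[
\kappa\leq\sum_{k\neq i}H(V_k|X)=\kappa+\Delta-H(V_i|X).
\]
It follows that $H(V_i|X)\leq\Delta$ for all $i$, and therefore $\kappa\leq(K-1)\Delta$.

\emph{Second inequality.} We use the conditional copies of Tian \cite[Lemma~2]{Tian}. We give the details because we need joint entropies of the side information and must allow errors. Put $Z_i^-=(Z_{i,k})_{k<i}$ and $Z_i^+=(Z_{i,k})_{k>i}$. For a random variable $U$ that includes $X$, define
\[
\kappa(U)=H(V|U),\qquad
\Delta(U)=\sum_kH(V_k|U)-\kappa(U),\qquad
\Phi(U)=\sum_iH(Z_i^-|V_{>i},U).
\]
Given $(V,U)$, draw $U_1,\ldots,U_K$ independently, with $U_k$ following the conditional law of $V_{>k}$ given $(V_k,U)$. Then $(V_k,U_k,U)$ has the same law as $(V_k,V_{>k},U)$. Let $U'=(U,U_1,\ldots,U_K)$. The conditional independence gives
\begin{equation}
\kappa(U)-\kappa(U')=I(V;U_1,\ldots,U_K|U)\leq\sum_kI(V_k;U_k|U)=\sum_kI(V_k;V_{>k}|U)=\Delta(U).\label{eq:c1}
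\end{equation}
Also $\sum_kH(V_k|U')\leq\sum_kH(V_k|V_{>k},U)=\kappa(U)$. With \eqref{eq:c1}, this yields
\begin{equation}
\Delta(U')\leq\kappa(U)-\kappa(U')\leq\Delta(U).\label{eq:c2}
\end{equation}
Furthermore, for each $i$,
\begin{align*}
H(Z_i^-|V_{>i},U')
&\overset{(a)}{\leq}\sum_{k<i}H(Z_{i,k}|V_{>k},U)\\
&\overset{(b)}{\leq}H(Z_i^-|V_{\geq i},U)\\
&\overset{(c)}{=}H(Z_i^-|V_{>i},U)-H(V_i|V_{>i},U).
\end{align*}
Here $(a)$ uses subadditivity and $H(Z_{i,k}|U_k,U)=H(Z_{i,k}|V_{>k},U)$, which holds because $Z_{i,k}$ is a function of $V_k$. Step $(b)$ is the chain rule in decreasing order of $k$. Step $(c)$ holds because $(Z_i^-,V_{>i},U)$ determines $(Z_i,X)$, and hence $V_i$. Summing over $i$ gives
\begin{equation}
\Phi(U')\leq\Phi(U)-\kappa(U).\label{eq:c3}
\end{equation}

Start from $U=X$ and apply this step $j$ times. By \eqref{eq:c1} and \eqref{eq:c2}, $\kappa(U)\geq\kappa-s\Delta$ after $s$ steps. Since $\Phi\geq0$, inequality \eqref{eq:c3} gives
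\[
\sum_iH(Z_i^-|V_{>i},X)\geq\sum_{s=0}^{j-1}(\kappa-s\Delta)=j\kappa-\binom j2\Delta .
\]
Reversing the order of the nodes gives the same bound for $\sum_iH(Z_i^+|V_{<i},X)$. Now
\[
H(Z_i|X)=H(Z_i^+|X)+H(Z_i^-|Z_i^+,X)\geq H(Z_i^+|V_{<i},X)+H(Z_i^-|V_{>i},X).
\]
Since $X_i$ is a function of $Z_i$, we conclude that
\[
2j\kappa-j(j-1)\Delta\leq\sum_iH(Z_i|X)\leq\sum_i\big(H(Z_i)-H(X_i)\big)\leq\beta-H(X)=\beta-\alpha+\kappa .
\]

\subsection{Proof of Lemma \ref{lem:stab}}\label{sec:stab}

We follow the induction over sets of nodes from \cite{Li,YYW} and keep track of its slack. For a nonempty $\cT\subseteq[K]\setminus\{k\}$, let $V_{k,\cT}$ consist of the IVAs in $V_k$ that are computed by exactly the nodes in $\cT$, and put $b_{k,\cT}=H(V_{k,\cT})$. For a nonempty $\cS\subseteq[K]$, let $R_\cS=(V_i,Z_i)_{i\notin\cS}$. This variable consists of exactly those $V_{k,\cT}$ with $\cT\cup\{k\}\not\subseteq\cS$. Define
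\begin{align*}
e(\cS)&=H(X|R_\cS)-\sum_{(k,\cT):\,\cT\cup\{k\}\subseteq\cS}\frac{b_{k,\cT}}{|\cT|},\\
\sigma(\cS)&=\sum_{i\in\cS}I(X;Z_i|R_\cS)-H(X|R_\cS).
\end{align*}
Then $e([K])=e$, and $e(\cS)=0$ if $|\cS|=1$. Moreover, $\sigma(\cS)\geq0$. Indeed, $R_\cS$ determines $X_i$ for $i\notin\cS$, and $I(X;Z_i|R_\cS)\geq H(X_i|R_\cS)$ for $i\in\cS$.

Let $|\cS|\geq2$ and $i\in\cS$. Since $V_i$ can be decoded from $(X,Z_i)$, the chain rule gives
\[
H(X|R_\cS)=I(X;Z_i|R_\cS)+\sum_{\cT\subseteq\cS\setminus\{i\}}b_{i,\cT}+H(X|R_{\cS\setminus\{i\}}).
\]
Sum this identity over $i\in\cS$. A set $\cT\cup\{k\}\subseteq\cS$ is contained in exactly $|\cS|-1-|\cT|$ of the sets $\cS\setminus\{i\}$, so all terms $b_{k,\cT}$ cancel and we get
\[
(|\cS|-1)\,e(\cS)=\sigma(\cS)+\sum_{i\in\cS}e(\cS\setminus\{i\}).
\]
Induction on $|\cS|$ shows that $e(\cS)\geq0$. The same identity then bounds both $\sigma(\cS)$ and $e(\cS\setminus\{i\})$ by $(|\cS|-1)e(\cS)$. Descending from $[K]$, we find
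\begin{equation}
\sigma(\cS)\leq(K-1)!\,e\qquad\text{whenever }|\cS|\geq2.\label{eq:sigma}
\end{equation}

Now fix $(k,\cT)$. Put $\cS=\cT\cup\{k\}$ and $I_{k,\cT}=I(X;V_{k,\cT}|R_\cS)$. For $i\in\cT$, the variable $Z_i$ contains $V_{k,\cT}$, so
\[
I(X;Z_i|R_\cS)\geq I_{k,\cT}+H(X_i|V_{k,\cT},R_\cS).
\]
For $i=k$, the same bound holds without the term $I_{k,\cT}$. Summing over $i\in\cS$ gives
\begin{equation}
\sigma(\cS)\geq|\cT|\,I_{k,\cT}+H(X|V_{k,\cT},R_\cS)-H(X|R_\cS)=(|\cT|-1)\,I_{k,\cT}.\label{eq:iota}
\end{equation}

Expand $I(X;V_k)$ by the chain rule, taking the sets $\cT$ in order of decreasing size. The blocks that precede $V_{k,\cT}$ are part of $R_{\cT\cup\{k\}}$, which is independent of $V_{k,\cT}$. So the term belonging to $\cT$ is at most $I(X,R_{\cT\cup\{k\}};V_{k,\cT})=I_{k,\cT}$. This is at most $b_{k,\cT}$ if $|\cT|=1$. If $|\cT|\geq2$, it is at most $(K-1)!\,e$ by \eqref{eq:sigma} and \eqref{eq:iota}. Hence
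\[
\sum_kI(X;V_k)\leq b_1+2^KK!\,e .
\]
The $V_k$ are independent and determine $X$, so $\Delta=H(X)-\sum_kI(X;V_k)$. Since $H(X)\geq\sum_jb_j/j$, the lemma follows.

\section{Conclusion}

For independent uniform IVAs, the optimal communication load of \cite{YYW} can be attained with memory load $m^*(r,c)<3/2$, and no scheme attains it with less. Below this threshold we determined the exact tradeoff of linear schemes and bounded the advantage of nonlinear schemes by $m-1$. For $K\geq4$ and $1<c\leq r<K$, this bound is tight to first order as $m\to1$. The exact value of $L^*(r,c,m)$ for $1<m<m^*(r,c)$ remains open. We also do not know whether the nonlinear gain persists for $K=3$ or under a zero-error requirement.

\end{document}
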